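# IMPOSSIBILITY THEOREMS FOR FINITELY QUANTIFIED TANGENT CONES

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** The tangent cones of nonsmooth analysis are specified by strings of quantifiers, and a small change in the string can alter the calculus completely. Ward [**20**] determined which parts of one such string produce which properties, and he proved that certain lists of properties are inconsistent. We study a different obstruction. There are natural lists of properties that are consistent, yet cannot be obtained from any finite string of quantifiers over points, directions and step sizes.

*Definition* 1.1. A *tangent cone* $A$ assigns a cone $A(C,x)\subset\mathbf R^n$ to each closed set $C\subset\mathbf R^n$, $n\ge1$, and each $x\in C$. The *contingent cone* and the *Clarke tangent cone* are

$$K(C,x):=\{v:\forall\varepsilon>0,\ \exists t\in(0,\varepsilon),\ \exists v'\in B(v,\varepsilon),\ x+tv'\in C\},$$

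$$T(C,x):=\{v:\forall\varepsilon>0,\ \exists\delta>0,\ \forall x'\in C\cap B(x,\delta),\ \forall t\in(0,\delta),\ \exists v'\in B(v,\varepsilon),\ x'+tv'\in C\}.$$

The calculus of $T$ rests on three properties, which hold for $A:=T$ [**1**, **6**, **20**]:

(i) $A(C,x)=K(C,x)$ if $C$ is convex or is a $C^1$ manifold near $x$.

(ii) $A(C_1,x_1)\times A(C_2,x_2)\subset A(C_1\times C_2,(x_1,x_2))$.

(iii) If $x\in C_1\cap C_2$ and $A(C_1,x)-A(C_2,x)=\mathbf R^n$, then
$$A(C_1,x)\cap A(C_2,x)\subset A(C_1\cap C_2,x).$$

The Clarke cone also has two familiar defects. It is not *isotone*: enlarging $C$ can shrink $T(C,x)$, and so weaken the resulting optimality conditions. Moreover, on the graph of a differentiable map it need not give the graph of the derivative. The tents of Boltyanskii [**4**] and related approximants [**16**] have neither defect, but their definitions quantify over continuous maps. Could a more ingenious $\varepsilon$-$\delta$ definition do as well?

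Call a definition *finitely quantified* if it is a single formula built from the condition "$u\in C$" and fixed semialgebraic conditions, using connectives and finitely many quantifiers over real numbers. More generally, the fixed conditions may be definable in any one o-minimal structure. The number and order of the quantifiers are unrestricted. We prove the following.

(a) Consider smooth problems in $\mathbf R^n$ with a closed constraint set and $m$ equality constraints. A finitely quantified necessary condition on the gradients that is isotone in the set, and is as strong as Lagrange's rule on manifolds, exists *if and only if $m=0$ or $m\ge n-1$* (Theorem 4.2). Here "smooth" means $C^r$ for any fixed finite $r$.

(b) Suppose a finitely quantified tangent cone satisfies (i)–(iii). If its value on the graph of a continuous definable map contains the graph of a linear map, then the map is *strictly* differentiable at the point (Theorem 5.1). Thus no such cone recognizes a derivative of a continuous definable map that $T$ misses.

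Both restrictions disappear when quantification over maps is allowed. Both come from one fact (Theorem 3.2). A subset of $\mathbf R^3$ that contains a smooth surface through a point meets every transversal surface through that point in a set containing a curve, and no finitely quantified property lies between this hypothesis and this conclusion.

The classifications in [**12**, **15**, **20**] treat fixed patterns of quantifiers. The impossibility theorems of [**20**], and Bressan's example [**5**] of the incompatibility of Clarke and Boltyanskii cones, exhibit actual contradictions and do not concern definability. Our logical method comes from the theory of constraint databases, where connectivity is known not to be expressible by such formulas [**2**, **9**]. In particular, Lemma 2.3 is a form of the quantifier collapse theorem of Benedikt and Libkin [**3**]. We also use the depth hierarchy theorem for circuits [**11**, **19**], and the correspondence between strategies and Lipschitz maps familiar from descriptive set theory [**14**]. The new ingredients are the realization of games by transversal smooth surfaces, and the transfer of that construction into the graph of an arbitrary continuous definable map that is not strictly differentiable.

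Section 2 relates formulas to circuits, and Section 3 proves the inseparability theorem. Multiplier rules are treated in Section 4 and graphs in Section 5. The results are summarized in Table 6.1.

We write "gph" for graph and $B(x,\varepsilon)$ for an open ball. Points of $\mathbf R^3$ are written $u=(s,y,z)$. A map $F$ is strictly differentiable at $x$ with derivative $\Lambda$ if the Lipschitz constant of $F-\Lambda$ on $B(x,\varepsilon)$ tends to $0$ with $\varepsilon$.

**2. Finitely quantified definitions.** Fix an o-minimal expansion of the ordered field of real numbers. "Definable" means definable in this structure, with parameters. The reader may take it to mean "semialgebraic". We use the following facts [**7**, **8**].

* A definable function on $(0,1)$ is monotone and $C^1$ near $0$. Consequently, if $g(s)/s$ has a finite limit as $s\downarrow0$, then $g'(s)$ has the same limit; and if $g$ is bounded, then $sg'(s)\to0$.
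* In a definable family of subsets of $\mathbf R$, the number of boundary points is bounded.
* Each point in the closure of a definable set is the limit of a definable curve in that set.
* A definable function on $\mathbf R^n$ is $C^1$ off a closed definable set of dimension less than $n$.
* Each closed definable set is the zero set of a definable $C^1$ function [**8**, C.11].

*Definition* 2.1. A *formula in $C\subset\mathbf R^n$* is built from finitely many conditions "$(t_1,\dots,t_n)\in C$" and "$(t_1,\dots,t_k)\in D$", where the $t_i$ are real variables and the sets $D$ are fixed and definable, by means of connectives and quantifiers over real variables. A *sentence* is a formula with no free variables.

A property of $C$ and some real parameters is *finitely quantified* if one formula expresses it for every closed definable $C$. A tangent cone $A$ is finitely quantified if, for each $n$, the property "$v\in A(C,x)$" is.

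All eighteen cones of the principal series in [**20**] are finitely quantified, as is the prototangent cone of [**18**]. The class is stable under closures, convex hulls, polars, recession cones, and upper and lower limits in $x$. The Fréchet, proximal, limiting and Clarke normal cones are also finitely quantified. Note that if a set $C'$ is described by a formula in $C$, then a formula in $C'$ becomes a formula in $C$ by substitution.

Our circuits have NOT gates, and AND and OR gates with any number of inputs. The *size* is the number of gates, and the *depth* is the length of a longest path.

*Definition* 2.2. Let $C_b\subset\mathbf R^n$ be sets indexed by the strings $b\in\{0,1\}^I$, with $I$ finite. The family is *switched* by a finite set of polynomials if, for each $u$, the truth value of "$u\in C_b$" is either constant in $b$ or equal to a single coordinate $b_i$, and this function of $b$ depends only on the signs of the polynomials at $u$.

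For a formula $\Phi$ with free variables $t\in\mathbf R^k$, let $\Phi_t(b)$ be the truth value of $\Phi(t)$ when $C=C_b$.

LEMMA 2.3 (cf. [**3**]). *For every formula $\Phi$ there is a number $d$ with the following property. For every $D$ there is a $c$ such that, if $(C_b)$ is switched by $\nu\ge2$ polynomials of degree at most $D$, then each function $\Phi_t$ has a circuit of depth at most $d$ and size at most $\nu^c$.*

The fact that $d$ does not depend on $D$ will be essential.

*Proof.* We use induction on $\Phi$, adding a second assertion: there are at most $\nu^c$ subsets of $\mathbf R^k$, taken from a definable family depending only on $\Phi$ and $D$, such that the function $\Phi_t$ depends only on which of them contain $t$.

Both assertions hold for the two kinds of basic condition, since the sign sets of polynomials of degree at most $D$ form a definable family. A connective adds one gate and merges the lists of sets.

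It remains to treat $\Phi(t)=\exists w\,\Psi(t,w)$. Let $E_1,\dots,E_M$ be the sets supplied for $\Psi$. Each section $E_j(t)\subset\mathbf R$ has at most $B$ boundary points, where $B$ depends only on $\Psi$ and $D$. These points divide the line into at most $2BM+1$ points and open intervals. On each of them the pattern $\{j:(t,w)\in E_j\}$ is constant, and hence so is the function $\Psi_{t,w}$. Thus $\Phi_t$ is a disjunction of at most $2BM+1$ functions $\Psi_{t,w}$. The depth increases by one, and the size remains polynomial in $\nu$.

The function $\Phi_t$ is determined by the set of patterns that occur as $w$ varies. That set is determined by the following data:

* for each $j$, the number of boundary points of $E_j(t)$, and which of these points and of the complementary intervals lie in $E_j(t)$;
* for all $j,j'$ and $l,l'\le B$, the order relation between the $l$th boundary point of $E_j(t)$ and the $l'$th boundary point of $E_{j'}(t)$.

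These data are recorded by membership of $t$ in $O(M^2)$ sets from one definable family. This completes the induction. ∎

Now let $L$ be even and $N\ge2$. Two players, Y and Z, alternately choose numbers in $\{1,\dots,N\}$, for a total of $L$ moves, with Y moving first. A *position* is a sequence $\alpha$ of at most $L$ moves. Given a bit $b_\alpha$ for each complete play $\alpha$, declare that Z wins $\alpha$ if $b_\alpha=1$ and that Y wins otherwise. Then

$$V_{L,N}(b):=\bigwedge_{\alpha_1}\bigvee_{\alpha_2}\cdots\bigwedge_{\alpha_{L-1}}\bigvee_{\alpha_L}b_\alpha$$

equals $1$ if Z has a winning strategy and $0$ if Y has one.

LEMMA 2.4 (Sipser [**19**], Håstad [**11**]). *For each $d$ there is an even $L$ such that the functions $V_{L,N}$ do not have circuits of depth $d$ and size polynomial in $N$.*

*Proof.* The depth hierarchy theorem gives a sequence of Boolean functions that has circuits of bounded depth and polynomial size, but no circuits of depth $d+1$ and polynomial size. Move the negations in the former circuits to the inputs, unfold the circuits into trees, and pad the trees. Each function is then obtained from some $V_{L,N}$ by substituting variables, negated variables and constants, with $L$ fixed and $N$ polynomially bounded. The assertion follows. ∎

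**3. An inseparability theorem.** Fix an integer $r\ge1$. Call a function on $\mathbf R^2$ *admissible* if it is semialgebraic and $C^r$, and vanishes together with its gradient at the origin.

*Definition* 3.1. Let $C$ be a closed semialgebraic set with $0\in C\subset\{|z|\le s^2\}\subset\mathbf R^3$.

(a) $C$ is *full* if, for some admissible $p$, it contains all points of the surface $z=p(s,y)$ near $0$.

(b) $C$ is *pierced* if, for some admissible $q$, the origin is an isolated point of $C\cap\{y=q(s,z)\}$.

By the implicit function theorem, no set is both full and pierced.

THEOREM 3.2. *No sentence in $C$ is true for every full set and false for every pierced set.*

*Proof.* For each $L$ and $N$ we construct sets $C_b$ that are full when $V_{L,N}(b)=1$ and pierced when $V_{L,N}(b)=0$.

*Step 1: the sets.* Put $\varepsilon_1:=s^2$ and $\varepsilon_{k+1}:=\varepsilon_k^{\,r+1}$. For a position $\alpha$ of length $k\ge1$, let

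$$c_\alpha(s):=\alpha_k\varepsilon_k+\alpha_{k-2}\varepsilon_{k-2}+\cdots.$$

This polynomial records the moves of the player who moved last. Let $w_k$ denote the coordinate $y$ for odd $k$ and the coordinate $z$ for even $k$. Define

$$W_\alpha:=\begin{cases}\{u:|y-c_\alpha(s)|<\varepsilon_k/3\}&\text{if $k$ is odd,}\\ \{u:|z-c_\alpha(s)|\le\varepsilon_k/3\}&\text{if $k$ is even.}\end{cases}$$

For $s\ne0$, a point lies in at most one of $W_{\alpha1},\dots,W_{\alpha N}$.

Each point $u$ now plays the game. Starting from the empty position, it passes from $\alpha$ to the position $\alpha i$ for which $u\in W_{\alpha i}$. If there is no such $i$, the player due to move loses. If a complete play is reached, $b$ decides the winner. When $s=0$, player Y loses at once. Let

$$C_b:=\{u:|z|\le s^2\text{ and Z wins the game played by }u\}.$$

To see that $C_b$ is closed and semialgebraic, put $X_\alpha:=\mathbf R^3$ or $\emptyset$ for complete plays, according as $b_\alpha=1$ or $0$. For shorter positions put

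$$X_\alpha:=\bigcap_i\big(X_{\alpha i}\cup(\mathbf R^3\setminus W_{\alpha i})\big)\qquad\text{or}\qquad X_\alpha:=\bigcup_i\big(X_{\alpha i}\cap W_{\alpha i}\big),$$

according as Y or Z is to move. All these sets are closed and semialgebraic, and $C_b=X_\emptyset\cap\{|z|\le s^2\}$. Also $0\in C_b$.

The sequence of positions visited by $u$ does not depend on $b$. Therefore the family $(C_b)$ is switched by the polynomials $s^2\pm z$ and $3(w_k-c_\alpha)\pm\varepsilon_k$. There are at most $4N^L+2$ of these, and their degrees are bounded in terms of $L$ and $r$ alone.

*Step 2: a strategy defines a surface.* Let $\sigma$ be a winning strategy for the player who has one, whom we call the winner. A position is *consistent* if it can arise when the winner follows $\sigma$.

Choose a semialgebraic $C^r$ function $\beta:\mathbf R\to[0,1]$ that equals $1$ on $[-1/3,1/3]$ and vanishes outside $(-1/2,1/2)$. For each $k\ge2$ at which the winner moves, put

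$$g_k:=\varepsilon_k\sum_\alpha\sigma(\alpha)\,\beta\!\left(\frac{w_{k-1}-c_\alpha(s)}{\varepsilon_{k-1}}\right)\qquad(s\ne0),$$

where the sum is over the consistent positions of length $k-1$. Put $g_k:=0$ for $s=0$. If the winner is Y, also put $g_1:=\sigma(\emptyset)\varepsilon_1$. Let $g$ be the sum of these functions. It depends only on $s$ and the opponent's coordinate.

On the support of a term of $g_k$, $k\ge2$, the derivatives of order $j\le r$ of the argument of $\beta$ are $O(\varepsilon_{k-1}^{-j})$ as $s\to0$. The derivatives of $g_k$ of order at most $r$ are therefore

$$O(\varepsilon_k\varepsilon_{k-1}^{-r})=O(\varepsilon_{k-1}),$$

uniformly in $w_{k-1}$. It follows that $g$ is admissible.

Take $s\neq0$ so small that $LN\varepsilon_{k+2}<\varepsilon_k/3$ for all $k$. Two distinct consistent positions $\alpha,\alpha'$ of length $k-1$ first differ at a move of the opponent. Hence $|c_\alpha-c_{\alpha'}|\ge\varepsilon_{k-1}$, and at most one term of $g_k$ is nonzero at any point. Consequently

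$$0\le g_k\le N\varepsilon_k,\qquad g_k=\sigma(\alpha)\varepsilon_k\ \text{ on }W_\alpha,\tag{3.1}$$

for each consistent $\alpha$ of length $k-1$.

Consider a point $u$, with such an $s$, at which the winner's coordinate equals $g$. Suppose its game has reached a consistent position $\alpha$ of length $k-1$, with the winner to move, and let $i:=\sigma(\alpha)$. The point lies in $W_{\alpha'}$ for every nonempty initial segment $\alpha'$ of $\alpha$. By (3.1), the terms of $g$ with index at most $k$ add up to $c_{\alpha i}$. Thus

$$0\le g-c_{\alpha i}\le LN\varepsilon_{k+2}<\varepsilon_k/3,$$

and $u\in W_{\alpha i}$. By induction, the winner always has a move and always follows $\sigma$. The winner therefore wins the game played by $u$.

If the winner is Z, then $0\le g\le LN\varepsilon_2\le s^2$ for small $s$. So $C_b$ contains the surface $z=g(s,y)$ near $0$, including its points with $s=0$, and $C_b$ is full.

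If the winner is Y, a point of $C_b\cap\{y=g(s,z)\}$ near $0$ must have $s=0$. Then $z=0$ and $y=0$, so $C_b$ is pierced.

*Step 3: the contradiction.* Suppose a sentence separates the full sets from the pierced sets. Take $d$ from Lemma 2.3, and then $L$ from Lemma 2.4. By Step 2, the truth value of the sentence on $C_b$ is $V_{L,N}(b)$. By Step 1 and Lemma 2.3, this function has circuits of depth $d$ and size polynomial in $N$. This contradicts Lemma 2.4. ∎

**4. Isotone multiplier rules.** Consider the problem

$$\text{minimize } f_0(x)\quad\text{subject to}\quad f_1(x)=\dots=f_m(x)=0,\quad x\in C\subset\mathbf R^n.\tag{4.1}$$

A local minimizer remains one when $C$ is replaced by a smaller set containing it. It is natural to ask the same of a necessary condition.

*Definition* 4.1. A *rule of type $(n,m)$* is a property $\mathcal M(C,x,a)$ of a closed set $C\subset\mathbf R^n$, a point $x\in C$, and a list $a=(a_0,\dots,a_m)$ of vectors in $\mathbf R^n$.

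We do not assume that the rule comes from a tangent or normal cone.

THEOREM 4.2. *Let $n,r\ge1$ and $m\ge0$ be integers. A rule of type $(n,m)$ with all of the following properties exists if and only if $m=0$ or $m\ge n-1$.*

(1) *If $x$ is a local minimizer of* (4.1) *and the $f_i$ are $C^r$, then $\mathcal M(C,x,a)$ holds with $a_i=\nabla f_i(x)$.*

(2) *If $C$ is a $C^r$ manifold near $x$ and $\mathcal M(C,x,a)$ holds, then some nontrivial linear combination of $a_0,\dots,a_m$ is normal to $C$ at $x$.*

(3) *If $x\in C_1\subset C_2$, then $\mathcal M(C_2,x,a)$ implies $\mathcal M(C_1,x,a)$.*

(4) *$\mathcal M$ is finitely quantified.*

*For $1\le m\le n-2$, there is no such rule even if only semialgebraic sets and functions are considered.*

*Proof.* For $m=0$, use the rule "$\langle a_0,v\rangle\ge0$ for all $v\in K(C,x)$".

For $m\ge n-1$, use the rule "$x\notin\operatorname{int}C$, or $a_0,\dots,a_m$ are linearly dependent". Properties (1), (3) and (4) are clear. Property (2) holds because $m+1$ linear forms on a space of dimension less than $n$ are dependent.

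Now let $1\le m\le n-2$, and suppose $\mathcal M$ satisfies (1)–(4). For $C\subset\mathbf R^3$, put

$$\widetilde C:=C\times\mathbf R^{m-1}\times\{0\}\subset\mathbf R^3\times\mathbf R^{m-1}\times\mathbf R^{n-m-2}.$$

Let $a_0$ and $a_1$ be the gradients of $s$ and $y$. Let $a_2,\dots,a_m$ be the gradients of the coordinates $f_2,\dots,f_m$ of $\mathbf R^{m-1}$. By (4), the statement "$\mathcal M(\widetilde C,0,a)$ fails" is a sentence in $C$.

If $C$ is full, it contains the intersection $C_1$ of a surface $z=p(s,y)$ with a small closed ball about $0$. The vectors $a_i$ form a basis of the tangent space of $\widetilde C_1$ at $0$. By (2), $\mathcal M(\widetilde C_1,0,a)$ fails. By (3), so does $\mathcal M(\widetilde C,0,a)$.

If $C$ is pierced, take $f_0:=s$ and $f_1:=y-q(s,z)$. The origin is an isolated feasible point of (4.1) for $\widetilde C$, so it is a local minimizer. By (1), $\mathcal M(\widetilde C,0,a)$ holds.

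The sentence therefore contradicts Theorem 3.2. ∎

Any three of the four properties can be achieved, for all $n$ and $m$:

(a) The rule "there are $C^r$ functions with gradients $a_i$ at $x$ for which $x$ is a local minimizer of (4.1)" satisfies (1), (2) and (3).

(b) The rule "some nontrivial combination of the $a_i$ lies in the polar of $T(C,x)$" satisfies (1), (2) and (4) [**6**].

(c) The rule that always holds satisfies (1), (3) and (4). The rule that never holds satisfies (2), (3) and (4).

Theorem 3.2 also applies to approximants that assign several cones to one set.

COROLLARY 4.3. *There is no finitely quantified relation "the plane with normal vector $a$ approximates $C\subset\mathbf R^3$ at $0$" with all of the following properties:*

(1) *A set that is a $C^r$ surface near $0$ is approximated by its tangent plane.*

(2) *A plane that approximates $C$ approximates every closed set containing $C$.*

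(3) *If distinct planes approximate $C_1$ and $C_2$, then $0$ is not isolated in $C_1\cap C_2$.*

*Proof.* By (1) and (2), the plane $z=0$ approximates every full set. By (1) and (3), it approximates no pierced set. ∎

Boltyanskii's tents have these three properties [**4**]. Hence they have no finitely quantified definition, and neither does any substitute that retains the three properties.

**5. Tangent cones to graphs.** If $F$ is strictly differentiable at $x$, then $T(\operatorname{gph}F,(x,F(x)))=\operatorname{gph}F'(x)$. We now show that, among continuous definable maps, no finitely quantified cone with properties (i)–(iii) reaches further.

THEOREM 5.1. *Let $A$ be a finitely quantified tangent cone that satisfies* (i), (ii) *and* (iii) *for closed definable sets. Let $F:\mathbf R^n\to\mathbf R^m$ be continuous and definable, and let $\Lambda:\mathbf R^n\to\mathbf R^m$ be linear. If*

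$$\operatorname{gph}\Lambda\subset A(\operatorname{gph}F,(x,F(x))),$$

*then $F$ is strictly differentiable at $x$, with derivative $\Lambda$.*

Neither convexity of $A$ nor invariance under changes of coordinates is assumed. The proof requires two lemmas.

LEMMA 5.2. *Under* (i) *and* (iii), *$A(C,x)\subset K(C,x)$ for closed definable $C$.*

*Proof.* Suppose $v\in A(C,x)\setminus K(C,x)$. Choose a polyhedral cone $Q$ with $v\in\operatorname{int}Q$ and $Q\cap K(C,x)=\{0\}$. The intersection $C'$ of $x+Q$ with a small closed ball about $x$ meets $C$ only at $x$. By (i), $A(C',x)=Q$. Since $(0,\infty)v-Q$ is the whole space, (iii) gives $v\in A(\{x\},x)=\{0\}$. This is impossible, because $0\in K(C,x)$. ∎

The next lemma uses a failure of strict differentiability to make a transversal equation vanish identically on a thin region. That region will hold the sets of Section 3.

LEMMA 5.3. *Let $f:\mathbf R^n\to\mathbf R$ be continuous and definable, with $f(0)=0$. Suppose it is not the case that $f$ is strictly differentiable at $0$ with derivative $0$. Then there are definable $C^1$ maps $\varphi(s,z)\in\mathbf R^n$ and $\rho(s)\in\mathbf R$, defined near the origin, such that:*

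(1) *$\varphi(0,0)=0$; $\rho(s)=0$ for $s\le0$; and $0<\rho(s)\le s^2$ for $s>0$.*

(2) *For $s\ge0$, the function $h(s,z):=z+f(\varphi(s,0))-f(\varphi(s,z))$ satisfies $zh(s,z)\ge0$, and it vanishes when $|z|\le\rho(s)$.*

*Proof.* Let $\Omega$ be an open definable set on which $f$ is $C^1$, with $0\notin\Omega$ and with complement of dimension less than $n$. For $e$ equal to plus or minus a standard basis vector, put

$$c_e(R):=\sup\{\partial_ef(\xi):\xi\in\Omega,\ |\xi|<R\}\in(-\infty,\infty].$$

Then

$$\frac{f(\xi+te)-f(\xi)}{t}\le c_e(R)\qquad(t\ne0,\ |\xi|<R,\ |\xi+te|<R).\tag{5.1}$$

Indeed, this holds on each line parallel to $e$ that has only finitely many points outside $\Omega$. Such lines are dense, and $f$ is continuous.

If $c_e(0+)\le0$ for every $e$, then (5.1) makes $f$ strictly differentiable with derivative $0$. We may therefore fix $e$ with $c_e(0+)\in(0,\infty]$. Put $\kappa:=1/c_e(0+)\in[0,\infty)$.

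By curve selection, there is a definable curve $\gamma(s)\in\Omega$, defined for small $s>0$, such that

$$|\gamma(s)|=s,\qquad\partial_ef(\gamma(s))>0,\qquad1/\partial_ef(\gamma(s))\to\kappa.$$

It extends to a $C^1$ curve with $\gamma(0)=0$, which we continue linearly for $s<0$. Set

$$g(s,t):=f(\gamma(s)+te)-f(\gamma(s)).$$

For small $s>0$, the function $g$ is $C^1$ near $(s,0)$, and $\nabla g(s,0)=(0,\partial_ef(\gamma(s)))$.

*Inverting $g$ near $t=0$.* Let $\lambda(s)$ be the supremum of the $\lambda\le s$ such that, for $|t|<\lambda$, we have $\gamma(s)+te\in\Omega$, $\partial_tg>0$, and $(-\partial_sg,1)/\partial_tg$ is within $s$ of its value at $t=0$. The function $\lambda$ is positive and definable, so it is continuous for small $s>0$. Put

$$2\rho(s):=\min\{s^2,\ g(s,\lambda(s)/2),\ -g(s,-\lambda(s)/2)\}.$$

Extended by zero, $\rho$ is $C^1$ near $0$. On the region $|z|<2\rho(s)$, the equation $g(s,w)=z$ has a definable $C^1$ solution $w(s,z)$ with $|w|<\lambda(s)$. It satisfies $w(s,0)=0$, and $\nabla w\to(0,\kappa)$ uniformly as $s\downarrow0$.

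*Extending the inverse.* Write $R:=|(s,z)|$ and $\mu(R):=1/c_e((\kappa+3)R)$. Then $0\le\mu\le\kappa$, $\mu(0+)=\kappa$, and $R\mu'(R)\to0$. With $\beta$ as in Section 3, put $\chi:=\beta(z/(3\rho(s)))$ for $s>0$ and $\chi:=0$ for $s\le0$. Define

$$\tau:=\chi w+(1-\chi)z\mu(R),\qquad\varphi(s,z):=\gamma(s)+\tau(s,z)e,$$

with $\tau(0,0):=0$.

Near the origin, $\tau$ is continuous, and it is $C^1$ except possibly at the origin itself. Both $\nabla w$ and $\nabla(z\mu(R))$ tend to $(0,\kappa)$. Where $\nabla\chi\ne0$, we have $|\nabla\chi|=O(1/\rho)$ and $w-z\mu=o(\rho)$. Hence $\nabla\tau\to(0,\kappa)$, and $\varphi$ is $C^1$.

*The sign of $h$.* We have $h=z-g(s,\tau)$. If $|z|\le\rho(s)$, then $h=0$, because $\tau=w$ there when $s>0$. It remains to show that $g(s,\tau)/z\le1$ for $z\ne0$.

Near the origin, the numbers $t=z\mu$ and $t=w$ satisfy $s+|t|<(\kappa+3)R$. So (5.1) gives $\mu\,g(s,t)/t\le1$ for these values of $t$, whenever they are defined and nonzero.

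If $\chi=0$, then $\tau=z\mu$, and the required inequality follows; it is trivial when $\mu=0$. If $\chi>0$, taking $t=w$ gives $0\le\mu\le w/z$. Thus $\tau$ lies between $0$ and $w$. Since $g(s,\cdot)$ is increasing on that interval, $g(s,\tau)/z\le g(s,w)/z=1$. ∎

*Proof of Theorem* 5.1. Work in $E:=\mathbf R^3\times\mathbf R^n\times\mathbf R^m$, and let $G:=\mathbf R^3\times\operatorname{gph}F$. By (i) and (ii), the cone of $G$ at $(0,x,F(x))$ contains $\mathbf R^3\times\operatorname{gph}\Lambda$.

From now on we use only (i), (iii) and finite quantification in $E$. These are preserved when $A$ is transported by an affine change of coordinates. Give the point $(u,\,x+\xi,\,F(x)+\Lambda\xi+\eta)$ the coordinates $(u,\xi,\eta)$. Then

$$G=\{\eta=\widetilde F(\xi)\},\qquad\{\eta=0\}\subset A(G,0),$$

where $\widetilde F(\xi):=F(x+\xi)-F(x)-\Lambda\xi$.

Suppose the conclusion fails. Then some component of $\widetilde F$, say $f:=\widetilde F_1$, satisfies the hypothesis of Lemma 5.3. Take $\varphi$, $\rho$ and $h$ from that lemma. Fix $\delta_0\in(0,1)$ such that its conclusions hold on a neighborhood of the square $|s|,|z|\le\delta_0$. Define

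$$J(u):=\big(u,\ \varphi(s,z),\ \widetilde F(\varphi(s,z))\big),\qquad j(u):=\big(u,\ \varphi'(0)(s,z),\ 0\big).$$

Each manifold below is restricted to a small box $|u|_\infty\le\delta$, so that it is a closed definable set.

*Step 1.* The manifold $\xi=\varphi(s,0)$ has a tangent space transversal to $\{\eta=0\}$. By (i), (iii) and Lemma 5.2, the vector $j(1,0,0)$ belongs to the contingent cone of its intersection with $G$. Hence $f(\varphi(s,0))/s\to0$ along some sequence $s\downarrow0$. By definability, the limit as $s\downarrow0$ is $0$. Therefore the function

$$a(s):=f(\varphi(s,0))\quad(s\ge0),\qquad a(s):=0\quad(s<0)$$

is $C^1$ near $0$, with $a'(0)=0$.

*Step 2.* For a set $C$ as in Definition 3.1, with $r=1$, and for $0<\delta\le\delta_0$, put

$$C^*:=\{u:|u|_\infty\le\delta_0,\ (\rho(s),y,z)\in C\},$$

$$C[\delta]:=\{J(u):u\in C^*,\ s\ge0,\ |u|_\infty\le\delta\}.$$

Both sets are closed and definable, and both are described by formulas in $C$. Let $H:=j(\{s\ge0,\ z=0\})$. Since $A$ is finitely quantified, the statement

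$$\text{there is a }\delta\in(0,\delta_0]\text{ such that }H\subset A(C[\delta],0)\tag{5.2}$$

is a sentence in $C$. We show that it separates the full sets from the pierced sets.

*Step 3: full sets.* Let $C$ be full, and put $p^*(s,y):=p(\rho(s),y)$. Near $0$, the graph of $p^*$ lies in $C^*$, and $C^*\subset\{|z|\le\rho(s)\}$. Choose a definable $C^1$ function $\zeta$ with zero set $C^*$, and put

$$\theta(u):=\operatorname{sgn}(z-p^*(s,y))\,\zeta(u)^2.$$

Near $0$, the function $\theta$ is $C^1$ and has zero set $C^*$. Also $\nabla\theta(0)=0$. For small $\delta$, consider the manifold

$$M:=\{(u,\xi,\eta):|u|_\infty\le\delta,\ \xi=\varphi(s,z),\ \eta_1=a(s)+z+\theta(u)\}.$$

Its tangent space at $0$ is $\{\xi=\varphi'(0)(s,z),\ \eta_1=z\}$. This space is transversal to $\{\eta=0\}$ and meets it in $j(\{z=0\})$. Applying (iii), first with $M$ and then with the half-space $s\ge0$, we obtain

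$$H\subset A(G\cap M\cap\{s\ge0\},0).$$

The set on the right consists of the points $J(u)$ with $|u|_\infty\le\delta$, $s\ge0$ and

$$h(s,z)+\theta(u)=0.$$

If $|z|\le\rho(s)$, then $h=0$, so this equation says that $u\in C^*$. If $|z|>\rho(s)$, then $u\notin C^*$, $z\theta(u)>0$ and $zh\ge0$, so the equation fails. The set is therefore $C[\delta]$, and (5.2) holds.

*Step 4: pierced sets.* Let $C$ be pierced, and suppose (5.2) holds. The manifold $M':=\{y=q(\rho(s),z)\}\subset E$ has tangent space $\{y=0\}$. Since $\pm j(0,1,0)\in H$, we have $H-\{y=0\}=E$. By (iii) and Lemma 5.2,

$$j(1,0,0)\in K(C[\delta]\cap M',0).$$

However, a point $J(u)$ of $C[\delta]\cap M'$ near $0$ satisfies $(\rho(s),y,z)=0$ and $s\ge0$, so $u=0$. The origin is thus isolated in this set, which is a contradiction. Hence (5.2) fails.

Steps 3 and 4 contradict Theorem 3.2. ∎

*Example* 5.4. The function $F(\xi_1,\xi_2):=\max\{0,\xi_1^2-|\xi_2|\}$ is semialgebraic, locally Lipschitzian, and differentiable at $0$ with derivative $0$. It is not strictly differentiable there. Hence no finitely quantified tangent cone satisfying (i)–(iii) assigns the horizontal plane to its graph at the origin.

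To confirm that the obstruction lies in the form of the definition, we construct a cone that is free of it. The construction combines Boltyanskii's tents [**4**], Halkin's use of Brouwer's theorem [**10**], and the idea of a core due to Martin and Watkins [**17**].

PROPOSITION 5.5. *There is a convex tangent cone $A$ that satisfies* (i), (ii) *and* (iii), *with equality in* (ii), *such that*

$$A(\operatorname{gph}F,(x,F(x)))=\operatorname{gph}F'(x)$$

*whenever $F:\mathbf R^n\to\mathbf R^m$ is continuous and is differentiable at $x$.*

*Proof.* Call a polyhedral cone $P$ a *tent* for $C$ at $x$ if there are a polyhedral cone $Q\subset\mathbf R^k$ and maps $G$ and $H$, with values in $\mathbf R^n$ and $\mathbf R^l$, such that:

* $G$ and $H$ are continuous near $0$ and differentiable at $0$, with $G(0)=x$ and $H(0)=0$;
* $H'(0)Q=\mathbf R^l$, and $G(w)\in C$ for all small $w\in Q\cap H^{-1}(0)$;
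* $P\subset G'(0)(Q\cap\ker H'(0))$.

The cone $\{0\}$ is a tent. Tents are preserved by passing to polyhedral subcones, enlarging $C$, forming products, and applying linear maps.

If $P_1$ and $P_2$ are tents for $C_1$ and $C_2$ with $P_1-P_2=\mathbf R^n$, then $P_1\cap P_2$ is a tent for $C_1\cap C_2$. To see this, use the cone $Q_1\times Q_2$, the map $G_1$, and the constraint map $(H_1,H_2,G_1-G_2)$. The derivative of the constraint map carries $Q_1\times Q_2$ onto its target space, because $P_1-P_2=\mathbf R^n$.

Every tent lies in $K(C,x)$. Indeed, let $w\in Q\cap\ker H'(0)$, and choose a continuous map $S$ from the closed unit ball of $\mathbf R^l$ into $Q$ with $H'(0)S(a)=a$. For fixed $\varepsilon>0$, the maps

$$a\mapsto H\big(t(w+\varepsilon S(a))\big)/(t\varepsilon)$$

converge uniformly to the identity as $t\downarrow0$. By Brouwer's theorem, they have zeros for small $t$. Applying $G$ and passing to a subsequence gives a vector of $K(C,x)$ within $O(\varepsilon)$ of $G'(0)w$. Since $K(C,x)$ is closed, it contains $G'(0)w$.

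Now define

$$A(C,x):=\{v:P+[0,\infty)v\text{ is a tent for every tent }P\}.$$

This is a convex cone contained in $K(C,x)$. It equals $K(C,x)$ whenever the latter is convex and all its polyhedral subcones are tents. This occurs in two cases.

First, let $C$ be convex and let $P\subset K(C,x)$ be polyhedral. Take $Q:=P$, $l:=0$, and

$$G(w):=\pi_C(x+\pi_Pw)+w-\pi_Pw,$$

where $\pi$ denotes metric projection. Then $G(w)=x+w+o(|w|)$, so $P$ is a tent.

Second, let $C$ coincide near $x$ with the zero set of a continuous map $f$ having a surjective derivative at $x$. Take $Q:=\mathbf R^n$, $G(w):=x+w$ and $H(w):=f(x+w)$. Then $\ker f'(x)$ is a tent, and it contains $K(C,x)$. These two cases give (i) and the assertion about graphs.

For (ii), let $P$ be a tent for $C_1\times C_2$, with projections $P_1$ and $P_2$. Then

$$P+[0,\infty)(v_1,v_2)\subset(P_1+[0,\infty)v_1)\times(P_2+[0,\infty)v_2),$$

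and the right side is a tent if $v_i\in A(C_i,x_i)$. The reverse inclusion in (ii) follows by adding $[0,\infty)(v_1,v_2)$ to a tent $P_1\times\{0\}$ or $\{0\}\times P_2$ and projecting.

For (iii), choose polyhedral cones $P_i\subset A(C_i,x)$ with $P_1-P_2=\mathbf R^n$. Let $v\in A(C_1,x)\cap A(C_2,x)$, and let $P$ be a tent for $C_1\cap C_2$. Adding generators one at a time shows that $P+P_i+[0,\infty)v$ is a tent for $C_i$. The intersection of these two tents is a tent for $C_1\cap C_2$, and it contains $P+[0,\infty)v$. Hence $v\in A(C_1\cap C_2,x)$. ∎

**6. Conclusions.** Table 6.1 compares what can be achieved with and without finite quantification.

TABLE 6.1

| Requirement | Finitely quantified | Unrestricted |
|---|---|---|
| Rule with (1)–(3) of Theorem 4.2, for $m=0$ or $m\ge n-1$ | exists | exists |
| The same, for $1\le m\le n-2$ | impossible | exists |
| Cone with (i)–(iii) giving every strict derivative | exists ($T$) | exists |
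| Cone with (i)–(iii) giving some nonstrict derivative of a continuous definable map | impossible | exists |

The two defects of the Clarke cone are therefore not accidents of its particular definition. Within the settings of Theorems 4.2 and 5.1, a remedy must give up part of the calculus or go beyond finitely quantified definitions.

The theorems have definite limits. They do not say that $T$ is the largest finitely quantified cone on arbitrary closed sets. Theorem 5.1 does not cover oscillating maps such as $t^2\sin(1/t)$. Nor does it exclude multiplier rules that use small subdifferentials of given constraint functions, as in [**13**], since such rules do not require the intersection property (iii) for arbitrary closed sets.
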